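# A short proof of the Adly–Attouch convergence theorem for accelerated dynamics with dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a real Hilbert space, we consider the inertial system with dry friction threshold $r>0$ and viscous coefficient $\alpha/s$, $\alpha>1$, that Adly and Attouch obtained by time scaling and averaging. Their main theorem concerns a smooth convex function $f$ that has a minimizer. It states that trajectories have finite length and velocity $o(1/s)$, and that, when started at rest from a point where $\|\nabla f\|>r$, they converge strongly to a point where $\|\nabla f\|=r$. We prove this theorem by adding two elementary differential inequalities. The proof needs no integral representation of the trajectory and no convergence theorem for an auxiliary system. It uses neither convexity nor Lipschitz continuity of the gradient, so the theorem holds for every $\mathcal C^1$ function that is bounded from below. As a complement, we give rates for the gradients when $f$ is also convex and $\nabla f$ is Lipschitz continuous on bounded sets.

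**Mathematics Subject Classifications:** 37N40, 34G20, 90C25, 90C26.

**Key words and phrases:** dry friction; inertial dynamics; implicit Hessian-driven damping; finite length; pursuit curves.

## 1 Introduction and preliminary results

A body subject to dry friction loses energy in proportion to the distance it travels. With a finite supply of energy, it can only travel a finite distance. Our purpose is to show that this principle, applied to a suitable energy, gives the convergence properties of the system

$$
\text{(DRYSTAR)}\quad \ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f\Big(x(s)+\frac{s}{\alpha-1}\dot x(s)\Big)-\operatorname{proj}_{\mathbb B(0,r)}\Big(\nabla f\Big(x(s)+\frac{s}{\alpha-1}\dot x(s)\Big)\Big)=0,
$$

introduced by Adly and Attouch [2]. Here $\mathbb B(0,r)$ is the closed ball of radius $r$ centered at the origin of a real Hilbert space $\mathcal H$. Throughout the paper we assume

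$$
(\mathcal A)\qquad
\begin{cases}
f:\mathcal H\to\mathbb R \text{ is of class } \mathcal C^1 \text{ and } \inf_{\mathcal H} f>-\infty;\\
r>0,\quad \alpha>1,\quad s_0>0.
\end{cases}
$$

A solution trajectory is a $\mathcal C^2$ map $x:[s_0,+\infty[\to\mathcal H$ that satisfies the equation.

The main result of Adly and Attouch is [2, Theorem 4.2]. It assumes in addition that $f$ is convex and has a minimizer, and that $\nabla f$ is Lipschitz continuous on bounded sets. Its conclusions are

$$
\|\dot x(s)\|=o(1/s),\qquad \int_{s_0}^{+\infty}\|\dot x(s)\|\,ds<+\infty,\qquad x(s)\to x_\infty \text{ strongly},\qquad \|\nabla f(x_\infty)\|=r.
$$

The initial conditions, fixed in [2, Section 4] before the statement, are $\dot x(s_0)=0$ and $\|\nabla f(x(s_0))\|>r$.

We prove the first three conclusions under $(\mathcal A)$ alone, for all initial data. We prove the fourth for exactly those initial data for which it is true, and these include the data of [2].

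### 1.1 Some historical facts

#### 1.1.1 Viscous friction, time scaling and averaging

The coefficient $\alpha/s$ comes from the model of Nesterov's method due to Su, Boyd and Candès [11]. Attouch, Boţ and Nguyen [7] showed how to produce inertial systems with this coefficient by rescaling and averaging a first-order flow. The variable $y=x+\frac{s}{\alpha-1}\dot x$ used below comes from their construction.

In [2], this construction is applied to the inclusion $\dot z+\partial\phi(\dot z)+\nabla f(z)\ni0$, where $\phi=r\|\cdot\|$. The asymptotic properties of $z$ are established first, and are then carried over to $x$ through integral formulas. This is the only earlier proof of the theorem known to us.

To obtain a little-$o$ rate, we show that a weighted quantity has a limit, and that an integral estimate forces this limit to vanish. This device was used for vanishing viscous damping by Attouch and Peypouquet [8] and by May [10].

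#### 1.1.2 Dry friction

Adly, Attouch and Cabot [3] studied the stabilization of inertial gradient systems by dry friction. The deduction of finite length from energy dissipation is standard in this subject, and our inequality (2.3) is a rescaled, weaker form of [2, (2.4)]. Adly, Attouch and Le [4] applied scaling and averaging to a variant in which friction acts on a combination of the velocity and the gradient.

#### 1.1.3 Hessian-driven damping

Evaluating the gradient at $x+\beta\dot x$ produces an implicit Hessian-driven damping; see Alecsa, László and Pinţa [5]. The closest precedent for our argument is the recent work of Adly [1] on

$$
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x+\beta\dot x)\ni0,
$$

with constant $\beta$ and $\gamma$. He proves finite length and convergence, without convexity, by means of the energy

$$
f(x+\beta\dot x)-\inf_{\mathcal H} f+\frac{1+\beta\gamma}{2}\|\dot x\|^2+\beta\phi(\dot x).
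$$

His results do not cover (DRYSTAR), where the coefficients depend on time and friction acts on $\dot y$ rather than on $\dot x$.

Our energy has the form of his, with a variable $\beta$ and no kinetic term. To see that it decreases, we observe that $x$ always moves straight towards $y$, so that it is a *pursuit curve*. We then use the classical formula for the derivative of the distance between pursuer and target. See [6, 9] for background on such curves.

### 1.2 Contents

Section 2 contains the main theorem and its complete proof. Section 3 is a complement on the gradients in the convex case, and Section 4 concludes. No result of the cited papers is used in the proofs.

## 2 Convergence properties of (DRYSTAR): general $f$

### 2.1 The main theorem

**Theorem 2.1** *Assume $(\mathcal A)$. Let $x$ be a solution trajectory of (DRYSTAR), and set $y_0=x(s_0)+\frac{s_0}{\alpha-1}\dot x(s_0)$. Then:*

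*(i) $\|\dot x(s)\|=o\left(\dfrac1s\right)$ as $s\to+\infty$.*

*(ii) $\displaystyle\int_{s_0}^{+\infty}\|\dot x(s)\|\,ds\le\frac{f(y_0)-\inf_{\mathcal H}f}{r}+\|y_0-x(s_0)\|<+\infty$.*

*(iii) $x(s)$ converges strongly to a point $x_\infty$ with $\|\nabla f(x_\infty)\|\le r$. If $\|\nabla f(y_0)\|\ge r$, then $\|\nabla f(x_\infty)\|=r$.*

**Proof.** Set

$$
\beta(s)=\frac{s}{\alpha-1},\qquad y=x+\beta\dot x,\qquad g=\nabla f(y),\qquad \delta=\|y-x\|=\beta\|\dot x\|. \tag{2.1}
$$

Since $\dot y=\beta\left(\ddot x+\frac\alpha s\dot x\right)$, the equation reads

$$
\dot y=-\beta\big(g-\operatorname{proj}_{\mathbb B(0,r)}(g)\big). \tag{2.2}
$$

Thus $\dot y=0$ when $\|g\|\le r$. When $\|g\|>r$, the vector $\dot y$ points in the direction of $-g$ and has norm $\beta(\|g\|-r)$. In both cases,

$$
\frac{d}{ds}f(y)=-\|g\|\,\|\dot y\|\le-r\|\dot y\|. \tag{2.3}
$$

The function $\delta$ is locally Lipschitz, hence differentiable almost everywhere. At each point $s>s_0$ of differentiability,

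$$
\dot\delta\le\|\dot y\|-\|\dot x\|. \tag{2.4}
$$

Indeed, if $\delta(s)>0$, then $\dot x$ is a positive multiple of the unit vector $e=(y-x)/\delta$, so $\dot\delta=\langle e,\dot y-\dot x\rangle=\langle e,\dot y\rangle-\|\dot x\|$. If $\delta(s)=0$, then $\dot x(s)=0$, and $\dot\delta(s)=0$ because $\delta$ has a minimum at $s$.

Adding (2.3) and $r$ times (2.4), we see that the nonnegative, locally Lipschitz function $E=f(y)-\inf_{\mathcal H}f+r\delta$ satisfies

$$
\dot E\le-r\|\dot x\|\quad\text{almost everywhere}. \tag{2.5}
$$

(ii) Integrating (2.5) gives $r\int_{s_0}^{+\infty}\|\dot x\|\,ds\le E(s_0)$, which is the stated bound.

(i) Both $E$ and $f(y)$ are nonincreasing and bounded from below, so $\delta(s)$ has a finite limit. This limit is zero, because $\delta(s)/s=\|\dot x(s)\|/(\alpha-1)$ is integrable by (ii). Hence $s\|\dot x(s)\|\to0$.

(iii) By (ii), $x(s)$ converges strongly to some $x_\infty$. Since $\delta(s)\to0$, we also have $y(s)\to x_\infty$, and so $\|g(s)\|\to\rho:=\|\nabla f(x_\infty)\|$.

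If $\rho>r$, then $\|\dot y\|\to+\infty$ by (2.2), and $f(y)\to-\infty$ by (2.3). This is impossible, so $\rho\le r$.

Finally, suppose that $\|g(s_0)\|\ge r$ and $\rho<r$. Then there is a last time $s_1$ at which $\|g(s_1)\|\ge r$. By (2.2), $y$ is constant on $[s_1,+\infty[$. Hence $\rho=\|g(s_1)\|\ge r$, a contradiction. ■

**Remark 2.1** Theorem 2.1 contains [2, Theorem 4.2]. A function that has a minimizer is bounded from below. Moreover, [2] takes $x(s_0)=y(s_0)=x_0$ (see (4.5) and (4.29) there) and $\|\nabla f(x_0)\|>r$ (see the beginning of its Section 4.2). The condition on $y_0$ in (iii) is therefore met.

**Remark 2.2** That condition is also necessary for equality in (iii). Suppose that $\|\nabla f(y_0)\|<r$. Since $y$ does not move while $\|g\|<r$, the value $\|g\|=r$ is never reached. Thus $y\equiv y_0$ and $x_\infty=y_0$.

### 2.2 Comparison with the earlier proof

Both proofs use the variable $y$ and the descent inequality (2.3). The table lists what else each of them needs.

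| Conclusion | Proof in [2] | Proof above |
|---|---|---|
| Finite length | Integral formula for $x$, differentiated and integrated by parts to express $\dot x$ through $\dot y$, then the Fubini–Tonelli theorem | Add (2.3) and (2.4), and integrate |
| Velocity $o(1/s)$ | Differentiation of the first-order equation, with $\nabla^2f\succeq0$, to show that its speed decreases (Theorem 3.1); a lemma on monotone integrable functions (Lemma 3.1); the formula for $\dot x$; an averaging lemma (Lemma A.1) | $\delta$ converges and $\delta/s$ is integrable |
| $\lim x=\lim y$ | The formula for $x$, and Lemma A.1 again | $\delta\to0$, already proved |
| Gradient norm $r$ at the limit | Limit of the first-order flow and Cauchy–Lipschitz uniqueness (Theorem 2.1) | Continuity of $g$ |

The main saving comes from (2.1): the rate $o(1/s)$ says exactly that the pursuer $x$ closes the gap to its target $y$. No pointwise decay of $\dot y$ is required for this, and such decay was the only reason for using convexity.

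## 3 Convergence rate of the gradients: case $f$ convex

Convexity gives a rate at which $g$ approaches the ball $\mathbb B(0,r)$. We keep the notation (2.1).

**Theorem 3.1** *Assume $(\mathcal A)$, with $f$ convex and $\nabla f$ Lipschitz continuous on bounded sets. Let $x$ be a solution trajectory of (DRYSTAR), and let $w$ be any solution of $w+\beta\dot w=g$ on $[s_0,+\infty[$. Then, as $s\to+\infty$:*

*(i) $\operatorname{dist}(g(s),\mathbb B(0,r))=o(1/s^2)$.*

*(ii) $\operatorname{dist}(w(s),\mathbb B(0,r))$ is $\mathcal O(1/s^{\alpha-1})$ if $1<\alpha\le3$, and is $o(1/s^2)$ if $\alpha>3$.*

**Proof.** (i) Set $D(s)=\operatorname{dist}(g(s),\mathbb B(0,r))$. By (2.2) and (2.3), the function $sD(s)=(\alpha-1)\|\dot y(s)\|$ is integrable.

We next show that $D$ is nonincreasing, following the idea of the proof of [2, Theorem 3.2]. The map $g$ is locally Lipschitz with values in a Hilbert space, hence differentiable almost everywhere. Monotonicity of $\nabla f$, applied to difference quotients, gives $\langle\dot y,\dot g\rangle\ge0$. Therefore, almost everywhere,

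$$
\frac12\frac{d}{ds}D^2=\big\langle g-\operatorname{proj}_{\mathbb B(0,r)}(g),\dot g\big\rangle=-\frac1\beta\langle\dot y,\dot g\rangle\le0.
$$

For $s\ge2s_0$ it follows that $\frac38s^2D(s)\le\int_{s/2}^suD(u)\,du$, and this integral tends to zero.

(ii) We have $\frac{d}{ds}(s^{\alpha-1}w)=(\alpha-1)s^{\alpha-2}g$ and $\|g\|\le r+D$. Integration gives

$$
s^{\alpha-1}\operatorname{dist}(w(s),\mathbb B(0,r))\le s_0^{\alpha-1}\|w(s_0)\|+(\alpha-1)\int_{s_0}^su^{\alpha-3}\,uD(u)\,du.
$$

If $\alpha\le3$, the right-hand side is bounded. If $\alpha>3$, divide by $s^{\alpha-3}$. The right-hand side then tends to zero by dominated convergence, since $(u/s)^{\alpha-3}\le1$ for $u\le s$. ■

**Remark 3.1** When $w(s_0)=g(s_0)$, our $g$ and $w$ are the functions $v$ and $w$ of [2, Theorem 5.1]. That theorem states the rate $o(1/s)$ for both distances, for every $\alpha>1$. Item (i) improves the first rate; it can also be read off from [2, Theorem 3.1] by a change of time. Item (ii) improves the second rate when $\alpha>2$.

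For $1<\alpha\le2$, the second rate stated there fails. Take $\mathcal H=\mathbb R$, $f(x)=x^2/2$ and $w(s_0)=y_0>r$. Then

$$
g(s)=r+(y_0-r)\exp\Big(-\frac{s^2-s_0^2}{2(\alpha-1)}\Big)>r,
$$

so $s^{\alpha-1}(w(s)-r)$ is increasing. Hence $w(s)-r\ge(y_0-r)(s_0/s)^{\alpha-1}$. This example also shows that (ii) is sharp for $1<\alpha\le3$.

## 4 Conclusion, perspective

Under $(\mathcal A)$, the convergence of (DRYSTAR) rests on two facts. The point $y$ loses at least $r$ units of potential per unit of distance travelled, and the point $x$ heads straight for $y$. Together they make $f(y)+r\|y-x\|$ a Lyapunov function, which yields both the finite length and the velocity rate. It would be natural to study the same energy for temporal discretizations of the system, which we have not considered here.
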